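\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\orb}{\eta_\star}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\large\bf Sliding Through Simple Singularities:\\
The Exact Disturbance Margin in Robust Orbital Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}---Sliding-mode stabilization of a periodic orbit of a smooth control-affine system is considered. The Floquet-based design of S{\ae}tre et al.\ is insensitive to matched disturbances of any known size, provided that the input matrix of the switching function is nonsingular along the orbit. We determine what survives when its determinant has simple zeros instead. The disturbance margin of static sliding-mode control is then given by an explicit formula in the second derivatives of the switching function. Below the margin, a unit-vector law gives local exponential convergence. Above it, every such controller admits a motion that leaves the orbit, or stalls on it, while the switching function remains zero. A quadratic correction of the switching function raises the margin to the best value that any static feedback can achieve, which is infinite unless an input direction is tangent to the orbit. For a single input and a non-tangential singularity, noise of size $\varepsilon$ and unmatched perturbations of size $\nu$ cause a worst-case error of exact order $\sqrt{\varepsilon}+\nu\ln(1/\nu)$. The results are applied to upright oscillations of the cart-pendulum.

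\section{Introduction}

A \emph{sliding manifold} for a periodic orbit is a surface, containing the orbit, on which a switching feedback holds the state in spite of disturbances. If the motion on the surface converges to the orbit, then the oscillation is stabilized robustly and without a clock. S{\ae}tre, Shiriaev, Freidovich, Gusev and Fridman \cite{saetre}, developing an idea from \cite{patent}, construct such a manifold from an invariant subspace of the monodromy matrix of a transverse linearization. Their Theorem~2 allows any transverse coordinates, any projection operator and any bound on the matched disturbance. It requires the manifold to be transverse to the input directions at every point of the orbit.

This requirement often fails. In the cart-pendulum example of \cite{saetre}, it excludes two of the three candidate subspaces, including the fastest. Surov and Freidovich \cite{surov} therefore allow the input coefficient of the switching function to have simple zeros. For a single input and no disturbance, they prove that a modified relay stabilizes the transverse linearization. They support the design by experiments and leave the stability of the nonlinear system open.

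Related singularities are familiar elsewhere. In output tracking, a loss of relative degree can split the zero dynamics into several branches \cite{hirschorndavis,tomlin}, and sliding-mode methods have been proposed for such points \cite{hirschorn,castillo}. In relay systems they give rise to two-fold singularities \cite{filippov,colombo}. The branching of the zero dynamics is the mechanism behind our lower bound. To our knowledge, these works give no exact disturbance margin for an orbit that must cross a singularity in every period.

We thus ask how large a matched disturbance can be rejected on a singular sliding manifold. The main contribution is an exact answer for smooth systems with any number of inputs, assuming that the singularities are simple. The relay gain must exceed the disturbance, as usual, but it must also stay \emph{below} a threshold that the transverse linearization does not determine. We show how to raise this threshold as far as any static feedback permits, and what the singularity costs in accuracy. The same estimates prove the nonlinear stability left open in \cite{surov}, for smooth data.

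\paragraph{Notation.}
Smooth means $\mathcal C^\infty$. Norms are Euclidean, and $\ball(\rho)\subset\R^m$ is the closed ball of radius $\rho$ about the origin. We write $D\psi$ for a Jacobian matrix and $L_X\psi=D\psi\,X$ for a Lie derivative. The adjugate and pseudoinverse of a matrix $H$ are $\adj H$ and $H^\dagger$. The Lebesgue measure of $E\subset\R$ is $|E|$.

\section{Problem Formulation and Outline of the Solution}

\subsection{Problem Formulation}

Consider the system
\[
 \dot x=f(x)+g(x)\big(u+\Delta(t)\big),\qquad x\in\R^n,\quad u\in\R^m,\quad m<n.
\]
Here $f$ and $g$ are smooth, the columns of $g$ are independent, and $\Delta$ is measurable with $\|\Delta\|\le\Delta_M$. Let $x_\star(t)$ be a nonconstant $T$-periodic solution of $\dot x=f(x)$. Denote its orbit by $\orb$ and the distance to it by $d(x)$. Given a smooth nominal feedback $k$ vanishing on $\orb$, put $F:=f+gk$ and let $\Phi_t$ be the flow of $F$.

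An \emph{extension} of $k$ is an upper semicontinuous map $U$ from a neighbourhood of $\orb$ to the nonempty compact convex subsets of $\R^m$. This covers the Filippov regularization of every locally bounded measurable static feedback \cite{filippov}. Taking $u=k(x)+v$ with $v\in U(x)$ gives
\begin{equation}\label{eq:cl}
 \dot x=F(x)+g(x)w,\qquad w\in U(x)+\Delta(t).
\end{equation}

\begin{definition}
The loop \eqref{eq:cl} is \emph{robustly orbitally stable} if $\orb$ is asymptotically stable, uniformly over all disturbances, and every solution starting on $\orb$ is a time shift of $x_\star$.
\end{definition}

Let $\sigma$ be a smooth $\R^m$-valued switching function defined near $\orb$, and set
\[
 \Sigma:=\{\sigma=0\},\qquad H:=D\sigma\,g,\qquad h:=\det H .
\]
Then $\dot\sigma=L_F\sigma+Hw$. The following is assumed unless stated otherwise.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
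\item[(i)] On $\orb$ one has $\sigma=0$ and $\rank D\sigma=m$. Near $\orb$ one has $\|L_F\sigma\|=O(\|\sigma\|+d^2)$.
\item[(ii)] For $x\in\orb$, the map induced by $D\Phi_T(x)$ on $\ker D\sigma(x)/\operatorname{span}F(x)$ has spectral radius $e^{-\lambda_\star T}<1$. If $m=n-1$, put $\lambda_\star=\infty$.
\item[(iii)] The zeros $x_1,\dots,x_N$ of $h$ on $\orb$ are simple, that is, $L_Fh(x_j)\ne0$.
\end{enumerate}
\end{assumption}

Part (i) makes $\ker D\sigma$ invariant under the linearized flow, so the map in (ii) is well defined. Parts (i) and (ii) hold for the functions
\begin{equation}\label{eq:floquet}
 \sigma(x)=S_\perp(p(x))\,x_\perp(x)
\end{equation}
of \cite{saetre}. Here $x_\perp$ are transverse coordinates, and $p$ is a projection operator, which we normalize by $p(x_\star(t))=t\bmod T$. The periodic matrix $S_\perp$ annihilates a stable invariant subspace of the transverse linearization. On the orbit, $H=S_\perp B_\perp$ with $B_\perp=Dx_\perp\,g$. Condition~1 of \cite[Theorem~2]{saetre} therefore says that $N=0$. We call $x_1,\dots,x_N$ the \emph{singular points}.

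\begin{definition}
An extension has \emph{authority} $\mu$ if $\ball(\mu)\subset U(x)$ for all $x\in\Sigma$ near $\orb$. A \emph{sliding-mode extension} is one with authority $\Delta_M$.
\end{definition}

Thus a sliding-mode extension is one that can supply the equivalent control $-\Delta$ on $\Sigma$. The usual reaching condition forces this property.

\begin{lemma}\label{lem:auth}
Put $\xi:=H\T\sigma$. If $\xi(x)\T v\le-\mu\|\xi(x)\|$ for all $x$ near $\orb$ and all $v\in U(x)$, then $U$ has authority $\mu$.
\end{lemma}
\seeproof{pf:auth}

\begin{problem}\label{prob}
Find the \emph{margin} $\Delta_\star(\sigma)$, the supremum of those $\Delta_M$ for which some sliding-mode extension makes \eqref{eq:cl} robustly orbitally stable.
\end{problem}

\subsection{Outline of the Solution}

At a singular point, one input direction has no first-order effect on $\sigma$. It may still affect $h$, and hence the speed at which the singularity is crossed. The analysis has three steps.
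\begin{itemize}
\item[\bf 1)] \emph{Crossing:} If the total input cannot stop the crossing, then the singularity perturbs the sliding motion only at order $d^2\ln(1/d)$.
\item[\bf 2)] \emph{Escape:} If it can, then $\Sigma$ contains a second motion through the singular point, which the controller permits.
\item[\bf 3)] \emph{Correction:} The input needed to stop the crossing depends on the curvature of $\Sigma$, which the designer can change.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:ex} shows these effects in an example. The general results are in Section~\ref{sec:main}, and Section~\ref{sec:cp} treats the cart-pendulum. Appendix~\ref{app:A} contains the basic estimates and Appendix~\ref{app:B} the remaining proofs.

\section{A Linear Oscillator with a Singular Sliding Manifold}\label{sec:ex}

Consider
\[
 \dot z_1=z_2,\qquad \dot z_2=-z_1+w,\qquad \dot z_3=-z_3+w,
\]
with $\orb$ the unit circle in the plane $z_3=0$. Take $\sigma=\frac12(z_1^2+z_2^2-1)$, so that $\dot\sigma=z_2w$, and use the relay $w=-\mu\sgn(z_2\sigma)+\Delta$ with $\mu>\Delta_M$. In the transverse linearization, $z_2$ is replaced by $-\sin t$. There $\sigma$ reaches zero in finite time and $z_3$ then decays, however large $\mu$ and $\Delta_M$ are.

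The actual loop behaves differently once $\mu+\Delta_M>1$. Take $\Delta\equiv\Delta_M$. Near the strip $\{z_2=0,\ 1<z_1<\mu+\Delta_M\}$, the sign of $\dot z_2$ is opposite to that of $z_2$, so nearby solutions stick to the strip. On it, $z_1$ is constant and $w=z_1$, whence $z_3\to z_1>1$. An open set of initial states, accumulating at $(1,0,0)\in\orb$, thus comes to rest at distance more than one from the orbit.

Now replace the cylinder $\Sigma$ by the hyperboloid $z_1^2+z_2^2-z_3^2=1$. It has the same tangent planes along $\orb$, but it is straight in the input direction $(0,1,1)$ at the singular points $(\pm1,0,0)$. By the results below, the relay for the hyperboloid is robustly orbitally stabilizing for every $\mu>\Delta_M$.

\section{Disturbance Margins for Nonlinear Systems}\label{sec:main}

\subsection{Preliminaries: The critical input}

Since $Dh(x_j)\neq0$, the matrix $H(x_j)$ has rank $m-1$. Let $r_j$ and $l_j$ be unit vectors with $H(x_j)r_j=0$ and $l_j\T H(x_j)=0$. Define
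\begin{equation}\label{eq:kappa}
 \kappa_j:=\frac{L_{gr_j}h}{L_Fh}(x_j)
 =\frac{l_j\T L^2_{gr_j}\sigma}{l_j\T L_FL_{gr_j}\sigma}(x_j),
 \qquad
 w_\star(\sigma):=\min_j\frac1{|\kappa_j|}\in(0,\infty].
\end{equation}
The two expressions for $\kappa_j$ agree by Jacobi's formula, because $\adj H(x_j)$ is a nonzero multiple of $r_jl_j\T$. A minimum over the empty set is $\infty$. For one input, $w_\star$ is the least value of $|L_FL_g\sigma/L_g^2\sigma|$ over the singular points.

We call $x_j$ \emph{tangential} if $g(x_j)r_j$ is tangent to $\orb$. In that case \eqref{eq:kappa} gives $g(x_j)r_j=\kappa_jF(x_j)$, and so $\kappa_j\ne0$.

As a controller we use the classical unit-vector law \cite{gutman} associated with $\|\sigma\|^2$:
\[
 U_\mu(x):=\begin{cases}\{-\mu\,\xi/\|\xi\|\}&\text{if }\xi\ne0,\\ \ball(\mu)&\text{if }\xi=0,\end{cases}
 \qquad \xi=H\T\sigma .
\]
It has authority $\mu$. For one input it is the relay $-\mu\sgn(\sigma L_g\sigma)$.

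\subsection{Main Result: The exact margin}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the solution to Problem~\ref{prob} is
\[
 \Delta_\star(\sigma)=\tfrac12\,w_\star(\sigma).
\]
More precisely, the following hold.
\begin{enumerate}
\item[(a)] Let $U=U_\mu$ with
\begin{equation}\label{eq:window}
 \Delta_M<\mu<w_\star-\Delta_M .
\end{equation}
Then \eqref{eq:cl} is robustly orbitally stable. For every $\lambda\in(0,\lambda_\star)$ there are $C,\delta_0>0$ such that all solutions with $d(x(0))\le\delta_0$ satisfy
\begin{equation}\label{eq:decay}
 d(x(t))\le Ce^{-\lambda t}\big(d(x(0))+\|\sigma(x(0))\|^{1/2}\big),\qquad t\ge0 .
\end{equation}
\item[(b)] Let $U$ be any extension with authority $\mu$, and let $(\mu+\Delta_M)|\kappa_j|>1$. Then, for some continuous disturbance, \eqref{eq:cl} has a solution that starts at $x_j$ and lies in $\Sigma$ on an initial time interval. It is constant if $x_j$ is tangential, and it leaves $\orb$ transversally otherwise.
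\end{enumerate}
\end{theorem}
\seeproof{pf:main}

\begin{remark}
The solution in (b) need not be the only one starting at $x_j$. Section~\ref{sec:ex} shows that the failure can also affect an open set of initial states.
\end{remark}

\begin{remark}
Memory does not help a controller that observes only $\sigma$ and time. Let $2\Delta_M>w_\star$, and let $\hat w(t)$ be the total input of the solution in (b) for $\mu=\Delta_M$. If the controller reproduces the nominal motion from $x_j$ under $\Delta=-\hat w/2$, then its response to $\sigma\equiv0$ is $v=\hat w/2$. Under $\Delta=\hat w/2$, the motion in (b) is then a closed-loop solution.
\end{remark}

The next statement shows that transversality is needed in \cite[Theorem~2]{saetre} if the transverse coordinates are to remain arbitrary. The zeros of $h$ need not be simple here.

\begin{proposition}\label{prop:nec}
Let Assumption~\ref{as}(i) hold. Suppose that $H(x_0)r=0$ at some $x_0\in\orb$, where $g(x_0)r$ is not tangent to $\orb$. For every $\mu>0$ there is a smooth $\tilde\sigma=\sigma+O(d^2)$ such that $\orb$ is unstable under every extension with authority $\mu$ on $\{\tilde\sigma=0\}$, even when $\Delta\equiv0$. If $\sigma$ has the form \eqref{eq:floquet}, then so does $\tilde\sigma$, for other transverse coordinates with the same linearization.
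\end{proposition}
\seeproof{pf:nec}

\subsection{Optimal correction of the switching function}

The freedom used in Proposition~\ref{prop:nec} can also be used to advantage. For each non-tangential $x_j$, choose a smooth scalar function $y_j$ with $L_{gr_j}y_j(x_j)=1$ that vanishes on $\orb$ and near the other singular points. Summing over these $j$, put
\begin{equation}\label{eq:corr}
 \tilde\sigma(x):=\sigma(x)-\frac12\sum_j y_j(x)^2\,L^2_{gr_j}\sigma(x_j).
\end{equation}
Let
\[
 w_\circ:=\min\{\|w\|:\ f(x)+g(x)w=0\text{ for some }x\in\orb\}
\]
be the size of the smallest input that halts the system on its orbit. It depends on neither $k$ nor $\sigma$, and it is infinite exactly when $B_\perp$ has rank $m$ everywhere.

\begin{theorem}\label{th:opt}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item[(a)] The function $\tilde\sigma$ satisfies Assumption~\ref{as} with the same $\lambda_\star$, and $\Delta_\star(\tilde\sigma)=w_\circ/2$.
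\item[(b)] No extension does better. If an extension $U$ keeps $\orb$ invariant under all disturbances, then $\ball(\Delta_M)\subset U(x)$ on $\orb$. If also $\Delta_M\ge w_\circ/2$, then some constant disturbance gives \eqref{eq:cl} an equilibrium on $\orb$.
\end{enumerate}
\end{theorem}
\seeproof{pf:opt}

\begin{remark}
Consider the pendulum $\ddot\theta=-\sin\theta+u+\Delta$, oscillating with amplitude $\theta_m\in(0,\pi)$. The energy error satisfies Assumption~\ref{as} with $k=0$, and both turning points are tangential. The margin over all static feedback laws is therefore $\frac12\sin\theta_m$.
\end{remark}

For controllable systems with $B_\perp$ of full rank, a suitable subspace can be obtained by a small change of the nominal gain.

\begin{proposition}\label{prop:gen}
Let $n$ be even, as it is for mechanical systems, and let $m<n-1$. Suppose that $\rank B_\perp\equiv m$ and that the transverse linearization is controllable on every interval of length $T$. Then every smooth periodic stabilizing gain has arbitrarily small perturbations for which some function \eqref{eq:floquet} satisfies Assumption~\ref{as}. After the correction \eqref{eq:corr}, its margin is infinite.
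\end{proposition}
\seeproof{pf:gen}

\subsection{Measurement noise and unmatched perturbations}

Consider now
\begin{equation}\label{eq:noisy}
 \dot x=F(x)+g(x)w+\gamma(t),\qquad w\in U(x+e(t))+\Delta(t),
\end{equation}
with measurable signals satisfying $\|e\|\le\varepsilon$ and $\|\gamma\|\le\nu$. Let $\mathcal A(\varepsilon,\nu)$ be the supremum of $d(x(t))$ over all times, all such signals and all solutions starting on $\orb$. For a nonsingular manifold, the classical error estimates are linear \cite{utkin}. A non-tangential singularity makes this impossible, even after the correction \eqref{eq:corr}.

\begin{theorem}\label{th:acc}
Under Assumption~\ref{as}, the following hold for all sufficiently small $\varepsilon,\nu\ge0$.
\begin{enumerate}
\item[(a)] If some singular point is non-tangential, then every extension with positive authority satisfies $\mathcal A\ge c\,(\sqrt\varepsilon+\nu\ln(1/\nu))$.
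\item[(b)] If $U=U_\mu$ satisfies \eqref{eq:window}, and either $m=1$ or $\varepsilon=0$, then $\mathcal A\le C\,(\sqrt\varepsilon+\nu\ln(1/\nu))$.
\end{enumerate}
The constants $c,C>0$ are independent of $\varepsilon$ and $\nu$.
\end{theorem}
\seeproof{pf:acc}

\subsection{Comparison to a sigmoid-scheduled relay}

Surov and Freidovich \cite{surov} take $m=1$ and
\begin{equation}\label{eq:sf}
 v=-\frac{\hat h}{|\hat h|+\epsilon_0}\,\big(k_1\sgn\sigma+k_2\sigma\big),\qquad k_1,\epsilon_0>0,
\end{equation}
where $\hat h$ is the input coefficient of the linearized switching function at the current phase. We allow any smooth $\hat h$ that equals $h$ on $\orb$ up to a smooth positive factor. This law fades out at the singular points. As a result, it has no upper limit on its gain, but it loses exact disturbance rejection.

\begin{proposition}\label{prop:sf}
Let Assumption~\ref{as} hold with $m=1$. If $\Delta\equiv0$, then the nonlinear loop with \eqref{eq:sf} satisfies the conclusion of Theorem~\ref{th:main}(a), for all $k_1,\epsilon_0>0$ and $k_2\in\R$. For every $\Delta_M>0$, it fails to keep $\orb$ invariant.
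\end{proposition}
\seeproof{pf:sf}

\section{Case Study: Upright Oscillations of the Cart-Pendulum}\label{sec:cp}

\subsection{System model and nominal feedback}

We use the nominal model and virtual constraint of \cite{saetre,shiriaev}. Let $x_c$ be the cart position, $\varphi$ the pendulum angle and $g_0$ the gravitational acceleration. With $y=x_c+a\sin\varphi$ and $a>1$, partial feedback linearization gives
\[
 \ddot y=u+\Delta,\qquad
 \alpha\ddot\varphi+a\cos\varphi\sin\varphi\,\dot\varphi^2-g_0\sin\varphi=-\ddot y\cos\varphi,
 \qquad \alpha:=1-a\cos^2\varphi .
\]
Fix an amplitude $\varphi_m\in(0,\pi/2)$ with $a\cos^2\varphi_m>1$. The orbit is given by $y=\dot y=J=0$, where
\[
 J:=\tfrac12\alpha\dot\varphi^2+g_0(\cos\varphi-\cos\varphi_m),\qquad
 \dot J=-\ddot y\,\dot\varphi\cos\varphi .
\]
As in \cite{surov}, the nominal feedback stabilizes only the constraint. We take $k=-\lambda_1\lambda_2y-(\lambda_1+\lambda_2)\dot y$ with $\lambda_1,\lambda_2>0$.

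\subsection{The switching function and its margin}

Put $\psi(t):=\sin\varphi_\star(t)$, and let $b$ be the unique $T$-periodic solution of
\begin{equation}\label{eq:b}
 \big(\tfrac{d}{dt}-\lambda_1\big)\big(\tfrac{d}{dt}-\lambda_2\big)b=-\psi^{(3)} .
\end{equation}
For a smooth projection operator $p$, define
\[
 \sigma:=J+S_1(p)y+S_2(p)\dot y,\qquad S_2:=b+\dot\psi,\qquad S_1:=(\lambda_1+\lambda_2)b-\dot S_2 .
\]

\begin{proposition}\label{prop:cp}
For every such amplitude and all $\lambda_1,\lambda_2>0$, the function $\sigma$ satisfies Assumption~\ref{as} with $\lambda_\star=\min(\lambda_1,\lambda_2)$. It has exactly two singular points, both non-tangential. The corrected function
\[
 \tilde\sigma=\sigma-\tfrac12Q(p)\dot y^2,\qquad
 Q(t):=\Big(\frac{\cos^2\varphi}{\alpha}+2\dot S_2(t)L_gp\Big)\Big|_{x_\star(t)},
\]
has infinite margin.

In contrast, let $\lambda_1=\lambda_2=\sqrt{g_0/(a-1)}$, and let $p$ be the operator $\operatorname{atan2}(-\dot\varphi,\varphi)$ of \cite{saetre}, reparameterized by time. Then the uncorrected function has
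\[
 \Delta_\star(\sigma)=\big(\tfrac14+o(1)\big)g_0\varphi_m\qquad\text{as }\varphi_m\to0 .
\]
\end{proposition}
\seeproof{pf:cp}

Theorem~2 of \cite{saetre} applies to none of these manifolds. After correction, they give any prescribed local convergence rate under any prescribed disturbance bound, and only the scalar linear equation \eqref{eq:b} has to be solved to obtain their coefficients.

\section{Concluding Remarks and Future Directions}

The transversality condition of the Floquet-based design can be relaxed to simple zeros, at a price. The disturbance margin is $w_\star/2$, and it depends on second-order terms that the linearization ignores. Choosing these terms properly gives the optimal margin $w_\circ/2$. At a non-tangential singularity, no such choice restores linear accuracy. Several questions remain open.

\emph{Degenerate cases:} We have not determined the margin when $h$ has multiple zeros, nor decided the borderline case $2\Delta_M=w_\star$ in general.

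\emph{Noise with several inputs:} The bound $c\sqrt\varepsilon$ holds for every $m$, but we have shown it to be attained only for $m=1$.

\emph{Regions of attraction:} Our stability results are local, and the neighbourhood may shrink as the gain grows.

\appendix
\numberwithin{equation}{section}

\section{Supplementary Material}\label{app:A}

Positive constants $c,C$ may change from line to line. They may depend on the system, the gains and the horizon $L$ below, but not on the solution or on $\bar d,\varepsilon,\nu$. Along a solution we write $\sigma(t)$, $h(t)$ and $d(t)$. We put $\Omega(a):=a\ln(1/a)$ and $\Omega(0):=0$; this function is increasing and subadditive on $[0,1/e]$.

If $\dot x=F+gw+\gamma$, then differentiating $s\mapsto\Phi_{t-s}(x(s))$ gives the nonlinear variation-of-constants formula
\begin{equation}\label{eq:voc}
 x(t)-\Phi_t(x(0))=\int_0^tD\Phi_{t-s}(x(s))\big(g(x(s))w(s)+\gamma(s)\big)\,ds .
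\end{equation}

\subsection{On the time spent near the singular points}

\begin{lemma}\label{lem:cross}
Let $W<w_\star$. There is $d_0>0$ with the following property. Let $x:[0,\ell]\to\{d\le d_0\}$, with $\ell\le L$, solve $\dot x=F+gw+\gamma$, where $\|w\|\le W$ and $\|\gamma\|\le d_0$. Then $q:=|h|+\|\sigma\|$ satisfies
\begin{equation}\label{eq:sub}
 |\{t:\ q(t)\le\theta\}|\le C\theta\qquad\text{for all }\theta>0 .
\end{equation}
Consequently, for measurable $E\subset[0,\ell]$, $i\in\{1,2\}$ and $0<a\le\frac12$,
\begin{equation}\label{eq:int}
 \int_Eq^i\,dt\ge c|E|^{i+1},\qquad
 \int_0^\ell\frac{dt}{q+a}\le C\ln\frac1a,\qquad
 \int_0^\ell\frac{dt}{(q+a)^2}\le\frac Ca .
\end{equation}
\end{lemma}

\begin{proof}
At $x_j$, the row vector $Dh\,g\,(I-r_jr_j\T)$ annihilates $r_j$. It therefore equals $\beta_j\T H(x_j)$ for some $\beta_j\in\R^m$. Put $\tau_j:=(h-\beta_j\T\sigma)/L_Fh(x_j)$. Then $|\tau_j|\le Cq$. Since $L_F\sigma(x_j)=0$, we have at $x_j$
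\[
 D\tau_j\,(F+gw)=1+\kappa_jr_j\T w\ge1-W/w_\star>0 .
\]
For small $\rho$ and $d_0$, it follows that $\dot\tau_j\ge c$ whenever $x$ is in the open ball of radius $2\rho$ about $x_j$. Shrink $d_0$ so that $|h|\ge\theta_0>0$ on the part of $\{d\le d_0\}$ outside the balls of radius $\rho$.

Consider the maximal time intervals spent in one of the larger balls during which the smaller ball is visited. The speed is bounded, so each such interval either is $[0,\ell]$ or has length at least $c\rho$. Their number is thus at most $C$. On each of them, the set $\{q\le\theta\}$ has measure at most $C\theta$, since $\dot\tau_j\ge c$. This proves \eqref{eq:sub} for $\theta<\theta_0$. For $\theta\ge\theta_0$ it follows from $\ell\le L$.

By \eqref{eq:sub}, $q\ge|E|/(2C)$ on at least half of $E$, which gives the first bound in \eqref{eq:int}. The other two follow from
\[
 \int_0^\ell\frac{dt}{(q+a)^i}
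 =i\int_0^\infty\frac{|\{q\le\theta\}|}{(\theta+a)^{i+1}}\,d\theta
 \le i\int_0^\infty\frac{\min(L,C\theta)}{(\theta+a)^{i+1}}\,d\theta .\qedhere
\]
\end{proof}

\subsection{On the deviation from the nominal flow}

Let $C_0$ be a Lipschitz constant of $\sigma$ and $h$ near $\orb$. Put $\beta:=\sqrt\varepsilon+\Omega(\nu)$.

\begin{lemma}\label{lem:shadow}
Let $U=U_\mu$ satisfy \eqref{eq:window}, and let $m=1$ or $\varepsilon=0$. For every $L$ there is $d_L>0$ with the following property. If $0<\bar d\le d_L$ and $\varepsilon,\nu\le d_L$, then every solution $x:[0,\ell]\to\{d\le\bar d\}$ of \eqref{eq:noisy} with $\ell\le L$ satisfies
\begin{equation}\label{eq:shadow}
 \|x(t)-\Phi_t(x(0))\|\le C\big(\|\sigma(0)\|^{1/2}+\Omega(\bar d^{\,2})+\beta\big),\qquad |E|<1,
\end{equation}
where $E:=\{t:\|\sigma(t)\|>C_0\varepsilon\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cross} applies with $W=\mu+\Delta_M$. Put $a:=\bar d^{\,2}+\nu$. By Assumption~\ref{as}(i),
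\begin{equation}\label{eq:sdot}
 \dot\sigma=Hw+O(\|\sigma\|+a).
\end{equation}

\emph{Step 1: The set $E$ is small.} We claim that on $E$
\[
 \sigma\T Hw/\|\sigma\|\le-c|h|+C\varepsilon .
\]
If $\varepsilon=0$, then $\sigma\T Hw\le-(\mu-\Delta_M)\|H\T\sigma\|$, and the least singular value of $H$ is at least $c|h|$. If $m=1$ and $|h|>C_0\varepsilon$, then the noise changes the sign of neither $\sigma$ nor $h$, so the same argument applies. If $m=1$ and $|h|\le C_0\varepsilon$, then both $h$ and $hw$ are $O(\varepsilon)$. This proves the claim.

Let $z:=\max(\|\sigma\|-C_0\varepsilon,0)$. Almost everywhere, $\dot z=0$ outside $E$, and
\[
 \dot z\le C_1z+C(a+\varepsilon)-cq\qquad\text{on }E .
\]
Multiplying by $e^{-C_1t}$ and integrating gives
\[
 \max z+\int_Eq\,dt\le C\big(z(0)+(a+\varepsilon)|E|\big).
\]
Put $\varrho:=\|\sigma(0)\|^{1/2}+\sqrt\varepsilon+a$. The first bound in \eqref{eq:int} now yields
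\begin{equation}\label{eq:E}
 |E|\le C\varrho,\qquad \max\|\sigma\|\le C\varrho^2 .
\end{equation}
In particular, $|E|<1$ and $\varrho\le\frac12$ when $d_L$ is small.

\emph{Step 2: The case $\varepsilon=0$.} Almost everywhere outside $E$ we have $\sigma=\dot\sigma=0$. There \eqref{eq:sdot} gives $q\|w\|\le Ca$. Since $w$ is bounded, $\|w\|\le Ca/(q+a)$. By \eqref{eq:int} and \eqref{eq:E},
\[
 \int_0^\ell\|w\|\,dt\le C\big(\varrho+\Omega(a)\big),
\]
and \eqref{eq:voc} gives \eqref{eq:shadow}.

\emph{Step 3: The case $m=1$.} By \eqref{eq:sdot} and \eqref{eq:E},
\[
 w=\frac{\varrho^2w}{h^2+\varrho^2}+\frac{h\,O(\varrho^2+a)}{h^2+\varrho^2}+\frac{h\dot\sigma}{h^2+\varrho^2},
 \qquad h^2+\varrho^2\ge c(q+\varrho)^2 .
\]
Insert this in \eqref{eq:voc}. By \eqref{eq:int}, the first term contributes $O(\varrho)$. The second contributes $O((\varrho^2+a)\ln(1/\varrho))$, which is $O(\varrho+\Omega(a))$ because $\varrho\ge a$.

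For the third term, note that $h(s)$ and $D\Phi_{t-s}(x(s))g(x(s))$ are bounded and uniformly Lipschitz in $s$. Integration by parts leaves boundary terms of size $O(\max|\sigma|/\varrho)$ and an integral bounded by $C\max|\sigma|\int(q+\varrho)^{-2}ds$. Both are $O(\varrho)$. This proves \eqref{eq:shadow}.
\end{proof}

\subsection{On passing to an infinite horizon}

\begin{lemma}\label{lem:iter}
Suppose that a loop \eqref{eq:noisy} satisfies the conclusion of Lemma~\ref{lem:shadow}, and let $0<\lambda<\lambda_\star$. If $d(0)$, $\varepsilon$ and $\nu$ are small enough, then
\[
 d(t)\le Ce^{-\lambda t}\big(d(0)+\|\sigma(0)\|^{1/2}\big)+C\beta\qquad\text{for all }t\ge0 .
\]
If $d(0)=\varepsilon=\nu=0$, then $x(t)=\Phi_t(x(0))$.
\end{lemma}

\begin{proof}
Fix $\lambda'\in(\lambda,\lambda_\star)$. By Assumption~\ref{as}(ii), there is $c_0$ such that
\[
 \operatorname{dist}\big(D\Phi_t(x_0)\zeta,\ \operatorname{span}F(\Phi_t(x_0))\big)\le c_0e^{-\lambda't}\|\zeta\|
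\]
for all $x_0\in\orb$, $\zeta\in\ker D\sigma(x_0)$ and $t\ge0$. Choose $L\ge2$ so that $2c_0e^{-\lambda't}\le e^{-\lambda t}$ for $t\ge L-1$.

Let $\bar d(\ell):=\max_{[0,\ell]}d$ and $\delta:=d(0)+\|\sigma(0)\|^{1/2}$. As long as $\bar d(\ell)\le d_L$, the estimate \eqref{eq:shadow} gives
\[
 \bar d(\ell)\le C\big(\delta+\beta+\Omega(\bar d(\ell)^2)\big).
\]
After shrinking $d_L$, the last term contributes at most $\bar d(\ell)/2$. If $\delta+\beta$ is small, continuity in $\ell$ then shows that $\bar d(\ell)$ never reaches $d_L$, and that
\begin{equation}\label{eq:apriori}
 \bar d(L)\le C(\delta+\beta).
\end{equation}

Suppose now that $\|\sigma(0)\|\le C_0\varepsilon$. Let $x_0$ be the point of $\orb$ nearest to $x(0)$. Then $x(0)=x_0+\zeta+O(d(0)^2+\varepsilon)$, where $\zeta\in\ker D\sigma(x_0)$ and $\|\zeta\|\le d(0)$. A displacement of size $O(d(0))$ along a tangent of $\orb$ moves a point only $O(d(0)^2)$ away from $\orb$. Hence
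\[
 d\big(\Phi_t(x(0))\big)\le c_0e^{-\lambda't}d(0)+C\big(d(0)^2+\varepsilon\big),\qquad 0\le t\le L .
\]
By \eqref{eq:apriori}, $\Omega(\bar d(L)^2)=o(d(0)+\beta)$. For small $d(0)+\beta$, the estimate \eqref{eq:shadow} therefore gives
\begin{equation}\label{eq:contract}
 d(t)\le e^{-\lambda t}d(0)+C\beta,\qquad L-1\le t\le L .
\end{equation}

Return to a general initial state. Since $|E|<1$, there is $t_0\in[0,1]$ with $\|\sigma(t_0)\|\le C_0\varepsilon$. For the same reason, we can choose successive times $t_{i+1}\in[t_i+L-1,t_i+L]$ with this property. Iterating \eqref{eq:contract} gives
\[
 d(t_i)\le e^{-\lambda(t_i-t_0)}d(t_0)+\frac{C\beta}{1-e^{-\lambda}},
\]
which also keeps $d(t_i)$ small enough to continue. Applying \eqref{eq:apriori} on $[0,t_0]$ and on each $[t_i,t_{i+1}]$ proves the bound.

If $d(0)=\varepsilon=\nu=0$, then $d\equiv0$. Letting $\bar d\to0$ in \eqref{eq:shadow} gives the last assertion.
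\end{proof}

\section{Proofs of statements}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:auth}}\label{pf:auth}

Let $x\in\Sigma$ with $h(x)\ne0$, and let $\theta\in\R^m$ be a unit vector. Since $\sigma$ is a submersion, there are points tending to $x$ along which $\xi/\|\xi\|\to\theta$. By upper semicontinuity, $U(x)$ contains some $v$ with $\theta\T v\le-\mu$. As $\theta$ is arbitrary and $U(x)$ is compact and convex, $\ball(\mu)\subset U(x)$. By Assumption~\ref{as}(iii), such points $x$ are dense in $\Sigma$ near $\orb$. The closed graph of $U$ gives the inclusion at the remaining points. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

Part (a) follows from Lemmas~\ref{lem:shadow} and~\ref{lem:iter} with $\varepsilon=\nu=0$.

For (b), we remove the singularity from the sliding equation by multiplying it by $h$, as in \cite{takens}. This gives the smooth field
\[
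 X:=hF-g\,(\adj H)\,L_F\sigma .
\]
Since $D\sigma\,X=0$, it is tangent to $\Sigma$. On $\Sigma$ we have $L_F\sigma=O(\|x-x_j\|^2)$. Thus $X(x_j)=0$, and the linearization of $X|_\Sigma$ at $x_j$ is $\zeta\mapsto(Dh\,\zeta)F$. It has the nonzero real eigenvalue $L_Fh(x_j)$, and its kernel is the hyperplane $\ker Dh\cap\ker D\sigma$ of the tangent space of $\Sigma$.

By the center manifold theorem \cite{kelley}, there is a $\mathcal C^2$ hypersurface $\mathcal Z$ of $\Sigma$ through $x_j$, tangent to this kernel, such that $X$ is tangent to $\mathcal Z$. In local coordinates $(\sigma,h,z)$ centred at $x_j$, it is a graph $\{\sigma=0,\ h=\chi(z)\}$ with $D\chi(0)=0$. If $\dim\Sigma=1$, take $\mathcal Z=\{x_j\}$ and $\chi=0$. Put $\vartheta:=h-\chi(z)$, so that $D\vartheta(x_j)=Dh(x_j)$. On $\mathcal Z$,
\[
 \det\begin{bmatrix}L_F\vartheta&D\vartheta\,g\\ L_F\sigma&H\end{bmatrix}
 =hL_F\vartheta-D\vartheta\,g\,(\adj H)L_F\sigma=D\vartheta\,X=0 .
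\]
The last $m$ columns of this matrix are independent near $x_j$, because $\ker H(x_j)$ is spanned by $r_j$ and $\kappa_j\ne0$. The first column is therefore a combination of them. Hence there is a unique $\mathcal C^1$ function $\hat w$ on $\mathcal Z$, near $x_j$, such that $F+g\hat w$ is tangent to $\mathcal Z$.

At $x_j$, tangency means $H\hat w=0$ and $L_Fh+Dh\,g\hat w=0$. Thus
\[
 \hat w(x_j)=-r_j/\kappa_j .
\]
The integral curve of $F+g\hat w$ through $x_j$ lies in $\Sigma$ and satisfies $\|\hat w\|\le\mu+\Delta_M$ for a short time. It solves \eqref{eq:cl} with
\[
 v=\frac{\mu}{\mu+\Delta_M}\,\hat w\in U(x),\qquad \Delta=\frac{\Delta_M}{\mu+\Delta_M}\,\hat w .
\]
Its initial velocity is $F(x_j)-g(x_j)r_j/\kappa_j$. If $x_j$ is tangential, this is zero and the curve is constant. Otherwise it is not tangent to $\orb$. This proves (b).

Finally, the interval \eqref{eq:window} is nonempty when $2\Delta_M<w_\star$. When $2\Delta_M>w_\star$, part (b) with $\mu=\Delta_M$ excludes every sliding-mode extension. Hence $\Delta_\star=w_\star/2$. \qed

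\subsection{Proof of Proposition~\ref{prop:nec}}\label{pf:nec}

Take $\|r\|=1$, and let $\hat x(t)$ solve $\dot x=F+\mu gr$ with $\hat x(0)=x_0$. Then $\sigma(\hat x(t))=O(t^2)$. Choose a smooth scalar function $y$ that vanishes on $\orb$ and has $L_{gr}y(x_0)\ne0$. The map $t\mapsto y(\hat x(t))$ is a local diffeomorphism at zero. Hence there is a smooth $\pi:\R\to\R^m$ with $\sigma=y^2\pi(y)$ along $\hat x$ for small $|t|$.

Put $\tilde\sigma:=\sigma-y^2\pi(y)$. For a short time, $\hat x$ lies in $\{\tilde\sigma=0\}$ and so solves \eqref{eq:cl} with $\Delta=0$. It starts on $\orb$ and leaves it. For the last assertion, replace $x_\perp$ by $x_\perp+S_\perp(p)^\dagger(\tilde\sigma-\sigma)$. \qed

\subsection{Proof of Theorem~\ref{th:opt}}\label{pf:opt}

(a) Both $y_j^2$ and $L_F(y_j^2)$ are $O(d^2)$, and $D\tilde\sigma=D\sigma$ on $\orb$. Thus Assumption~\ref{as}, the rate $\lambda_\star$ and the data $x_j,r_j,l_j$ are unchanged. At a non-tangential point, $L^2_{gr_j}\tilde\sigma(x_j)=0$, so the new $\kappa_j$ vanishes by \eqref{eq:kappa}.

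At a tangential point, $\kappa_j$ is unchanged and $w=-r_j/\kappa_j$ solves $f+gw=0$. Conversely, if $f+gw=0$ at a point of $\orb$, then $w\ne0$ and $Hw=-L_F\sigma=0$. That point is therefore a tangential singular point, and $w=-r_j/\kappa_j$. Hence $w_\star(\tilde\sigma)=w_\circ$, and Theorem~\ref{th:main} applies.

(b) Fix a constant $\Delta\in\ball(\Delta_M)$ and a point $x\in\orb$ with $h(x)\ne0$. A solution from $x$ exists \cite{filippov} and stays on $\orb$. Along it, $Hw=\dot\sigma=0$. Thus $w=0$ and $-\Delta\in U(x(t))$ for almost all small $t$. Since the graph of $U$ is closed, $\ball(\Delta_M)\subset U(x)$, first at these points and then on all of $\orb$.

If $f(x)+g(x)w=0$ with $x\in\orb$ and $\|w\|\le2\Delta_M$, then $v=\Delta=w/2$ makes $x$ an equilibrium. \qed

\subsection{Proof of Proposition~\ref{prop:gen}}\label{pf:gen}

Let $\Psi$ be the transition matrix of the transverse linearization under the gain $K$, and put $M(t):=\Psi(t+T,t)$. Fix $t$. Let $\chi$ be smooth, positive inside $[t,t+T]$ and flat at its ends. For a square matrix $\Theta$, extend periodically the variation
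\[
 \delta K(s)=\chi(s)B_\perp(s)\T\Psi(t,s)\T\,\Theta\,\Psi(t,s),\qquad t\le s\le t+T .
\]
It produces $\delta M(t)=M(t)G\Theta$, where
\[
 G=\int_t^{t+T}\chi(s)\Psi(t,s)B_\perp(s)B_\perp(s)\T\Psi(t,s)\T\,ds .
\]
Controllability makes $G$ positive definite, so every $\delta M(t)$ is attained. By compactness in $t$, there is a finite-dimensional affine family $K_\theta$, with $K_0=K$, such that $\theta\mapsto M_\theta(t)$ is a submersion for all $t$ and all small $\theta$.

Restrict $\theta$ to a small ball, arbitrarily near zero, on which the multipliers are simple and stable. Their product is positive, so the negative ones can be grouped in pairs. The nonreal ones come in conjugate pairs. Since $n-1$ is odd, at least one multiplier is positive. We can therefore select $m$ multipliers without splitting any pair. Let $E_\theta(t)$ be the real invariant subspace of $M_\theta(t)$ belonging to the others.

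The monodromy has positive determinant on the quotient by $E_\theta(t)$. The quotient bundle over the circle is thus orientable, hence trivial, and $E_\theta$ has a smooth $T$-periodic annihilator $S_\perp$ of rank $m$. This gives parts (i) and (ii) of Assumption~\ref{as} for the feedback $k+(K_\theta-K)(p)x_\perp$.

Conjugating a matrix moves its invariant subspaces in every direction. Hence $\theta\mapsto E_\theta(t)$ is a submersion into the Grassmannian. Since $\rank B_\perp=m$, the pairs $(t,E)$ with $\dim(E\cap\operatorname{im}B_\perp(t))=i$ form a submanifold of codimension $i^2$ whenever such pairs exist. By parametric transversality \cite[Ch.~2]{gp}, the curve $t\mapsto(t,E_\theta(t))$ is transverse to all of these submanifolds for almost every $\theta$. It then avoids those with $i\ge2$. Transversality for $i=1$ says that the zeros of $\det(S_\perp B_\perp)$ are simple, which is (iii). Finally, $w_\circ=\infty$, so Theorem~\ref{th:opt}(a) completes the proof. \qed

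\subsection{Proof of Theorem~\ref{th:acc}}\label{pf:acc}

Part (b) follows from Lemmas~\ref{lem:shadow} and~\ref{lem:iter}. For (a), let $\mu>0$ be the authority and let $x_j$ be non-tangential. It suffices to treat the two perturbations separately, with $\Delta=0$.

\emph{Noise.} Apply $w=\mu r_j$ from $x_j$. Since $\dot\sigma(0)=0$, the distance from $x(t)$ to $\Sigma$ is $O(t^2)$. It is at most $\varepsilon$ for $t\le c\sqrt\varepsilon$. Let $x(t)+e(t)$ be the nearest point of $\Sigma$. Then $x$ solves \eqref{eq:noisy}. Its initial velocity is not tangent to $\orb$, so $d(t)\ge ct$ for small $t$. Hence $\mathcal A\ge c\sqrt\varepsilon$.

\emph{Unmatched perturbation.} Let $0<\theta\le\min(1,\mu)$ and $\tau:=\theta\sqrt\nu$. On $[0,\tau]$, solve $\dot x=F+gw+\gamma$ from $x_j$ with
\[
 w=\frac{\theta\nu}{t+\nu}\,r_j,\qquad \gamma=-(D\sigma)^\dagger(L_F\sigma+Hw).
\]
Then $\sigma\equiv0$, so $w\in U(x)$. Also $\|x-x_j\|\le Ct$, uniformly in $\theta$ and $\nu$. Consequently $\|L_F\sigma\|\le Ct^2\le C\theta\nu$ and $\|Hw\|\le Ct\|w\|\le C\theta\nu$. Fix $\theta$ so small that $\|\gamma\|\le\nu$. By \eqref{eq:voc},
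\[
 x(\tau)-\Phi_\tau(x_j)=\big(g(x_j)r_j+O(\tau)\big)\,\theta\nu\ln(1+\tau/\nu)+O(\nu\tau).
\]
Since $g(x_j)r_j$ is not tangent to $\orb$, we get $d(\tau)\ge c\,\nu\ln(1/\nu)$ for small $\nu$. \qed

\subsection{Proof of Proposition~\ref{prop:sf}}\label{pf:sf}

Let $\Delta\equiv0$. By Lemma~\ref{lem:iter}, it suffices to prove \eqref{eq:shadow} with $\varepsilon=\nu=0$.

We have $|w|\le C|\hat h|$ and $L_F\hat h(x_j)\ne0$. Near each singular point, the derivative of $\hat h$ along solutions therefore has a fixed sign and is bounded away from zero. The proof of Lemma~\ref{lem:cross} gives \eqref{eq:sub} and \eqref{eq:int} with $q:=|\hat h|$.

Up to a positive factor, $h=\hat h+O(\bar d)$. On $E=\{\sigma\ne0\}$, for small $\bar d$, we thus have
\[
 \tfrac{d}{dt}|\sigma|\le C_1|\sigma|+C\bar d^{\,2}+C\bar d\,q-2cq^2\le C_1|\sigma|+C\bar d^{\,2}-cq^2 .
\]
Integration gives $\int_Eq^2\,dt\le C(|\sigma(0)|+\bar d^{\,2}|E|)$. Put $\varrho:=|\sigma(0)|^{1/3}+\bar d$. By \eqref{eq:int}, $|E|\le C\varrho<1$, and hence $\int_Eq^2\,dt\le C\varrho^3$. The Cauchy--Schwarz inequality gives $\int_E|w|\,dt\le C\varrho^2$.

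Almost everywhere outside $E$ we have $|hw|\le C\bar d^{\,2}$. Choose $C_2$ so large that $q>C_2\bar d$ implies $|h|\ge cq$. At such times, $|w|\le C\bar d^{\,2}/(q+\bar d)$. The remaining times have measure $O(\bar d)$, and there $|w|=O(\bar d)$. Altogether,
\[
 \int_0^\ell|w|\,dt\le C\big(|\sigma(0)|^{2/3}+\Omega(\bar d^{\,2})\big),
\]
and \eqref{eq:voc} gives \eqref{eq:shadow}.

Finally, $U(x_j)=\{0\}$ at a singular point. By Theorem~\ref{th:opt}(b), $\orb$ is then not invariant for any $\Delta_M>0$. This last assertion of the proposition concerns the singular case $N\ge1$ only; it is not claimed when $h$ has no zeros on $\orb$. \qed

\subsection{Proof of Proposition~\ref{prop:cp}}\label{pf:cp}

\emph{Invariance and rate.} Equation \eqref{eq:b} gives $\dot S_1=\lambda_1\lambda_2b$. Since $L_Fp=1+O(d)$,
\[
 L_F\sigma=b\,k+\dot S_1y+(S_1+\dot S_2)\dot y+O(d^2)=O(d^2),
\]
where the coefficients are evaluated at $p(x)$. This is Assumption~\ref{as}(i). The variables $(y,\dot y)$ are coordinates on the quotient in (ii), so $\lambda_\star=\min(\lambda_1,\lambda_2)$.

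The input field is $g=\partial_{\dot y}-\alpha^{-1}\cos\varphi\,\partial_{\dot\varphi}$, which is nowhere tangent to $\orb$. We have
\[
 h=S_2-\dot\varphi\cos\varphi+(\dot S_1y+\dot S_2\dot y)L_gp .
\]
On the orbit, therefore, $h=b$, $L_Fh=\dot b$ and $L_gh=Q$.

\emph{The zeros of $\psi^{(3)}$.} In this step write $c=\cos\varphi=\sqrt{1-\psi^2}$, $c_m=\cos\varphi_m$ and $c_a=a^{-1/2}$, so that $c_a<c_m\le c\le1$. The equation $J=0$ gives
\[
 \dot\psi^2=2g_0P(c),\qquad P(c):=R(c)(c-c_m),\qquad R(c):=\frac{c^2}{ac^2-1}.
\]
Hence $\ddot\psi=-g_0P'(c)\psi/c$ and
\[
 \psi^{(3)}=-g_0c^{-3}\big[P'-c(1-c^2)P''\big]\dot\psi .
\]
For fixed $c$, the bracket is affine in $c_m$. At $c_m=c$ it is positive, because $P'=R>0$ and $P''=2R'<0$. At $c_m=c_a$ we have $P=c^2/(a(c+c_a))$, and the bracket equals
\[
 \frac{c}{a(c+c_a)^3}\Big[(c+2c_a)(c+c_a)-2c_a^2(1-c^2)\Big]>0 .
\]
The bracket is thus positive along the orbit. So $\psi^{(3)}$, like $\dot\psi$, has exactly two zeros per period, both simple.

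\emph{The zeros of $b$.} Let $\phi$ be smooth and periodic, and let $\lambda$ be real. Rolle's theorem, applied to $e^{-\lambda t}\phi$, shows that $\dot\phi-\lambda\phi$ has at least as many zeros per period as $\phi$, counted with multiplicity. By \eqref{eq:b}, $b$ has at most two. Averaging \eqref{eq:b} shows that $b$ has mean zero. As $b\not\equiv0$, it changes sign at least twice per period. It therefore has exactly two zeros, both simple.

This proves Assumption~\ref{as}(iii). As in Appendix~\ref{pf:opt}, $\tilde\sigma$ also satisfies Assumption~\ref{as}. Since $L_g^2\tilde\sigma=0$ on $\orb$, its margin is infinite.

\emph{Small amplitudes.} Let $\lambda_1=\lambda_2=\omega:=\sqrt{g_0/(a-1)}$. As $\varphi_m\to0$, the period tends to $2\pi/\omega$. Both $\varphi_\star/\varphi_m$ and $\psi/\varphi_m$ tend to $\cos\omega t$, with all derivatives, on bounded intervals. By \eqref{eq:b}, $b/\varphi_m\to-\frac12\omega\cos\omega t$ in the same sense. At the zeros of $b$ we thus have
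\[
 \varphi=o(\varphi_m),\qquad |\dot b|=\big(\tfrac12+o(1)\big)\omega^2\varphi_m,\qquad \dot S_2=O(\varphi_m).
\]
For the stated projection operator, at these points,
\[
 L_gp=\frac{\varphi\cos\varphi}{\alpha\,(\dot\varphi^2-\varphi\ddot\varphi)}=o(1/\varphi_m).
\]
Hence $Q\to1/(1-a)$ there, and $w_\star=\min|\dot b/Q|=(\frac12+o(1))g_0\varphi_m$. Theorem~\ref{th:main} gives the stated margin. \qed

\end{document}
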